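# No Tame Homotopy Method Solves All Coercive Multiobjective Problems on an Unbounded Convex Set in Dimension Three or More

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Homotopy methods for nonconvex multiobjective optimization on unbounded sets are proved to converge under extra conditions at infinity. Descent methods need only coercive objectives. We prove that no choice of tame homotopy closes this gap. Here a tame homotopy is one defined in an o-minimal structure from finitely many derivatives of the objectives at a fixed number $q$ of points. Let the feasible set be closed, convex and unbounded, with nonempty interior in $\mathbb R^n$, $n\ge3$. For every tame homotopy and every $\delta>0$, we construct a smooth coercive problem whose only KKT point is its unique efficient solution. With probability at least $1-\delta$ over the starting data, the KKT residual stays bounded away from zero along the whole path. For unconstrained problems with $n\ge q+3$, the objective can also have a Lipschitz gradient and satisfy the Polyak–Łojasiewicz inequality. If paths may branch, and the constraints are tame and convex with a Slater point, a tame method that succeeds on all smooth coercive problems exists exactly when the feasible set is bounded or $n\le2$.

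**Keywords:** Multiobjective Optimization; Unbounded Feasible Set; Homotopy Method; Global Convergence; O-minimal Structure; Reversible Pebbling

## 1. Introduction

Models of allocation and design often have several criteria and no natural bound on their variables. We study the problem

$$(MOP)\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad x\in\mathbb R^n,$$

where $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are smooth and each $g_j$ is convex. The objectives need not be convex.

In 1978, Chow, Mallet-Paret and Yorke [1] introduced homotopies that work for almost every starting point. Lin, Li and Yu [2] developed a combined homotopy for nonconvex programming. It was carried over to several objectives by Lin, Zhu and Sheng [3] in 2003 and by Song and Yao [4] in 2008. These results assume a bounded feasible set, as does the 2026 framework of Ogunleye et al. [5]. For unbounded sets, Watson [6] and Xu, Yu and Feng [7] proved convergence under convexity or under conditions on the behavior of the problem far from the origin. In 2012, Xing and Wu [8] treated (MOP) on an unbounded set. They require a lower bound on radial derivatives of $f$ and the absence of a weak solution at infinity.

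A descent method needs none of these conditions if the objectives are coercive. It is therefore natural to hope that a better homotopy would also work for all coercive problems. We show that, in dimension at least three, no tame homotopy does so on any unbounded convex set with interior. Roughly, a homotopy is tame if it is given by a finite formula built from algebraic operations, exponentials, logarithms and case distinctions. It may use any fixed numbers of auxiliary variables, derivatives and evaluation points. Failure occurs even when the only KKT point is a nondegenerate global minimizer of every objective.

The closest earlier result we know is due to Hollender and Zampetakis [9]. They show that finding an approximate stationary point on $\mathbb R^n$ is PLS-complete, and deduce that it has no efficient black-box reduction to the KKT problem on a box. That result concerns efficiency, and its hard functions are periodic. It does not exclude a homotopy path that converges after an arbitrarily long journey. Our theorem places no limit on the length or conditioning of the path.

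The proof borrows several ideas. Guiding descent through narrow valleys is standard in lower bounds [9,10]. The combinatorial tool is Bennett's reversible pebble game [11], with the bound proved in [12,13]. Our removal of surplus critical points resembles Morse cancellation [14]. The change between dimensions two and three has an analogue for automata in mazes [15,16], and our planar method is in the spirit of Diener's trajectory nets [17].

Section 2 recalls the KKT system, the combined homotopy and the tools we need. Section 3 proves the impossibility theorem, its Polyak–Łojasiewicz version and the classification of feasible sets.

Throughout, $\Omega=\{x:g(x)\le0\}$, and $\Omega^0=\{x:g(x)<0\}$ is assumed nonempty. Smooth means $C^\infty$. A map is *coercive* if each component tends to $+\infty$ as $\|x\|\to\infty$. The list of partial derivatives of $f$ at $x$ of order at most $\ell$ is denoted by $j^\ell f(x)$.

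## 2. Preliminaries

A point $x\in\Omega$ is *efficient* if no $y\in\Omega$ has $f(y)\le f(x)$ and $f(y)\ne f(x)$. It is *weakly efficient* if no $y\in\Omega$ has $f(y)<f(x)$. Every weakly efficient point is a *KKT point*: for some $\lambda\ge0$ and $u\ge0$,

$$\nabla f(x)^T\lambda+\nabla g(x)^Tu=0,\qquad Ug(x)=0,\qquad \sum_i\lambda_i=1, \tag{1}$$

where $U=\operatorname{diag}(u)$.

**Definition 2.1** The *KKT residual* at $x\in\Omega$ is

$$\theta(x)=\max\Big\{\min_i\big(-\nabla f_i(x)^Td\big):\ \|d\|\le1,\ x+d\in\Omega\Big\}. \tag{2}$$

For $x\notin\Omega$ we use the same formula without the condition $x+d\in\Omega$.

The function $\theta$ is nonnegative, and its restriction to $\Omega$ is upper semicontinuous. By the minimax theorem and the Slater condition, its zeros in $\Omega$ are exactly the KKT points.

When the initial weight $\lambda^0>0$ has sum one, the weight equation in the homotopy of [8] forces $\lambda=\lambda^0$. The remaining equations are

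$$H(x,u,\mu)=\begin{bmatrix}(1-\mu)\big(\nabla f(x)^T\lambda^0+\nabla g(x)^Tu\big)+\mu(x-x^0)\\ Ug(x)-\mu U^0g(x^0)\end{bmatrix}=0, \tag{3}$$

with $x^0\in\Omega^0$, $u^0>0$ and $0<\mu\le1$. We recall their basic property.

**Lemma 2.1** (cf. [2,4,8]) For almost all $(x^0,u^0)$, a curve of regular zeros of (3) starts at $(x^0,u^0,1)$. If its $x$-branch is bounded, that branch has a KKT point as a limit point.

**Proof:** The Jacobian of $H$ in $(x^0,u^0)$ is nonsingular, so the parametrized Sard theorem [1] gives the curve. The curve cannot return to $\mu=1$, where the zero is unique and simple. The second equation keeps $u>0$ and $g(x)<0$. Multiplying the first equation by $x-x^0$ and using convexity of $g$ gives, for $\mu<1$,

$$-u^Tg(x^0)\le-\mu\,(u^0)^Tg(x^0)-(\lambda^0)^T\nabla f(x)(x-x^0).$$

Thus $u$ is bounded if $x$ is. The curve then approaches $\mu=0$, and its limit points satisfy (1). $\square$

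**Definition 2.2** Fix an o-minimal expansion of the real field in which $\exp$ is definable, for example $\mathbb R_{\mathrm{an,exp}}$. A set or map is *tame* if it is definable in this structure. A *tame family* is the family of fibers of a tame set.

We use the following standard facts [18].

- Tameness is preserved by Boolean operations, projections, composition and differentiation.
- A tame set is a finite union of $C^1$ cells. In particular it is Borel, and its dimension equals its Hausdorff dimension. A tame subset of $\mathbb R$ is a finite union of points and intervals.
- In a tame family, the dimension of the fiber is a tame function of the parameter, and the number of connected components is uniformly bounded.
- Tame maps do not increase dimension. The union of a tame family of sets of dimension at most one, with $q$ real parameters, has dimension at most $q+1$.

**Lemma 2.2** (cf. [19]) For a tame family of subsets of $\mathbb R^d$ there is a constant $C$ with the following property. If $A$ is a member with $\dim A<d$ and $0<\varepsilon\le1$, then

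$$\operatorname{vol}\{y:\|y\|\le1,\ \operatorname{dist}(y,A)\le\varepsilon\}\le C\varepsilon .$$

**Proof:** Passing to closures, assume that $A$ is closed. Since $A$ is null, some cubical grid of mesh $\varepsilon$ has no vertex in $A$. For each closed cube meeting $A$, choose a face of least dimension that meets $A$. This dimension is positive, and $A$ misses the relative boundary of the face. The relative interior of the face therefore contains a component of the intersection of $A$ with the affine hull of the face. There are $O(\varepsilon^{1-d})$ such affine hulls near the unit ball, and each intersection has a uniformly bounded number of components. Hence $O(\varepsilon^{1-d})$ cubes near the unit ball meet $A$. $\square$

The next lemma controls infinitely many events at a cost that does not depend on their number. It is a measure version of the extraction of an indiscernible sequence in model theory.

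**Lemma 2.3** Let $\pi$ be a Borel probability measure on a Euclidean space, and let $\varepsilon,P>0$. Let $B(\mathbf s)$, $\mathbf s\in\mathbb R^M$, be a tame family with $\pi(B(\mathbf s))\le\varepsilon$ for all $\mathbf s$. Then there is a sequence with $s_1\ge P$ and $s_{k+1}\ge s_k+P$ such that

$$\pi\Big(\bigcup_{\mathbf s\in\{s_1,s_2,\dots\}^M}B(\mathbf s)\Big)\le(M^M+1)\varepsilon .$$

**Proof:** Let $B_M(t_1,\dots,t_M)$ be the union of the sets $B(\mathbf s)$ with $\mathbf s\in\{t_1,\dots,t_M\}^M$. Its measure is at most $M^M\varepsilon$. For $i=M-1,\dots,0$ and $\mathbf t\in\mathbb R^i$, let $B_i(\mathbf t)$ consist of the points lying in $B_{i+1}(\mathbf t,s)$ for all large $s$. These families are tame.

By o-minimality, the indicator of $B_{i+1}(\mathbf t,s)$ converges pointwise to that of $B_i(\mathbf t)$ as $s\to\infty$. Dominated convergence gives $\pi(B_0)\le M^M\varepsilon$. It also lets us choose $s_k$ recursively, as large as we wish, so that

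$$\sum_{i<M}\ \sum_{\mathbf t}\pi\big(B_{i+1}(\mathbf t,s_k)\setminus B_i(\mathbf t)\big)\le2^{-k}\varepsilon ,$$

where $\mathbf t$ runs over the increasing $i$-tuples from $s_1,\dots,s_{k-1}$. Every $B(\mathbf s)$ in the union lies in $B_M(\mathbf t)$ for some increasing $M$-tuple $\mathbf t$ from the sequence. It is therefore covered by $B_0$ and the displayed differences. $\square$

**Definition 2.3** A *move* on a finite set $S$ of positive integers inserts or deletes an integer $j$, provided that $j=1$ or $j-1\in S$. The set $S$ is *$M$-reachable* if moves lead from $\emptyset$ to $S$ through sets with at most $M$ elements.

**Lemma 2.4** [12,13] Every element of an $M$-reachable set is less than $2^M$.

**Proof:** We use induction, the case $M=0$ being trivial. Let $S$ be $M$-reachable with least element $j>1$. Reverse the moves leading to $S$, and stop just before $j$ is first deleted. The elements below $j$ start from $\emptyset$, evolve by moves, number at most $M-1$, and finally include $j-1$. Hence $j\le2^{M-1}$.

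So every $M$-reachable set has at most $M-1$ elements above $2^{M-1}$. After subtracting $2^{M-1}$, these elements evolve from $\emptyset$ by moves. By induction they are less than $2^{M-1}+2^{M-1}$. $\square$

## 3. Main Results

We first describe the class of methods. Only the points at which $f$ is evaluated need to be recorded.

**Definition 3.1** A *tame scheme with $q$ evaluation points* consists of a Borel probability measure $\nu$ on a Euclidean space of parameters $a$, a tame starting map $a\mapsto X^0(a)\in(\mathbb R^n)^q$, an integer $\ell$, and a tame set $\mathcal Z$. Its *zero set* for $f$ and $a$ is

$$Z(f,a)=\{X^0(a)\}\cup\big\{X=(x_1,\dots,x_q):\big(a,X,j^\ell f(x_1),\dots,j^\ell f(x_q)\big)\in\mathcal Z\big\}.$$

We require that, for each smooth coercive $f$, the set $Z(f,a)$ has Hausdorff dimension at most one for $\nu$-almost all $a$.

The *path* $\Gamma(f,a)$ is the connected component of $X^0(a)$ in $Z(f,a)$. The scheme *succeeds* on $(f,a)$ if

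$$\inf\{\theta(x_i):X\in\Gamma(f,a),\ 1\le i\le q\}=0 .$$

This is a weak notion of success. The path may branch, leave $\Omega$, have infinite length, or reach small residuals only at infinity.

**Example 3.1** Consider equations

$$H\big(a,X,v,\mu,j^\ell f(x_1),\dots,j^\ell f(x_q)\big)=0,$$

where $H$ is tame and $C^1$ on an open set, and the unknowns $(X,v,\mu)$ outnumber the equations by one. Here $v$ collects the weights, multipliers and other auxiliary variables. Being a regular zero is a tame condition on derivatives of $f$ up to order $\ell+1$. The regular zeros form a one-dimensional manifold. Projecting away $(v,\mu)$ therefore gives a tame scheme, and $\Gamma(f,a)$ contains the projection of every regular zero curve issuing from a point above $X^0(a)$.

For tame $g$, this covers (3) with $q=1$. It covers Newton homotopies, which also evaluate $f$ at $x^0$, with $q=2$. It also covers homotopies with variable weights, logarithmic barriers or exponential smoothing.

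For a scalar function $F$, we write $Z(F,a)$ and $\Gamma(F,a)$ for the sets belonging to $f=(F,\dots,F)$.

**Theorem 3.1** Suppose that

(A) $\Omega$ is unbounded;

(B) $n\ge3$.

For every tame scheme and every $\delta>0$, there are a smooth coercive $F:\mathbb R^n\to\mathbb R$ and a constant $c>0$ such that (MOP) with $f=(F,\dots,F)$ has the following properties.

1) It has exactly one KKT point. This point is interior to $\Omega$, is a nondegenerate global minimizer of $F$, and is the only critical point of $F$. In particular, it is the unique efficient and the unique weakly efficient solution.

2) For all $a$ outside a set of $\nu$-measure at most $\delta$, we have $\theta(x_i)\ge c$ for every $X\in\Gamma(f,a)$ and every $i$.

The function $F$ slopes downward along a recession direction, and infinitely many upward steps make it coercive. Each step is crossed by a chain of thin descending tubes. At the end of each chain, descent enters a still thinner *drain*, which leads back to the minimizer. We shall see that the path can begin or cease to occupy a tube only while it occupies the preceding one. By Lemma 2.4, it cannot reach the end of a long chain.

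We now give the construction, and then prove three lemmas.

**Coordinates.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and $e=(1,0)$. A similarity preserves tame schemes and changes $\theta$ by at most a constant factor. By (A), we may thus assume that

$$\Omega+\mathbb R_+e=\Omega,\qquad\{(t,y):t\ge-1,\ \|y\|\le5\}\subset\Omega. \tag{4}$$

Let $\sigma$ equal $0$ on $(-\infty,0]$, equal $1$ on $[1,\infty)$, and equal $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$, where the powers denote exponentials. Put

$$\psi(y)=\sigma(2-2\|y\|),\qquad w(y)=\|y\|\,\sigma(\|y\|-1).$$

These functions are smooth and tame, and $\sigma'>0$ on $(0,1)$. The *core* of a ball will mean the concentric closed ball of half its radius. Thus $\psi$ is positive exactly on the open unit ball and equals one on its core.

**Tubes.** Let $N=4^q$, $P=2N+4$ and $0<\rho\le1/8$. Set $\alpha_1=0$, and take $\alpha=(\alpha_2,\dots,\alpha_{N+1})$ with $\alpha_j\in\mathbb R^{n-1}$ and $\|\alpha_j\|\le1/4$. Put

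$$z_0=0,\qquad z_j=\alpha_{j+1}+\rho\alpha_j\ \ (1\le j<N),\qquad z_N=z_{N-1},\qquad\eta=\rho^2\alpha_{N+1}.$$

Each tube has an entrance ball and an exit ball in $\mathbb R^{n-1}$:

| Tube | Entrance center | Entrance radius | Exit center | Exit radius |
|---|---|---|---|---|
| $0$ | $0$ | $4$ | $0$ | $\rho^2$ |
| $1\le j<N$ | $\alpha_j$ | $\rho$ | $z_j$ | $\rho^2$ |
| $N$ | $z_N+\eta$ | $\rho$ | $z_N+\eta$ | $\rho^3$ |

Since $\rho/4+\rho^2<\rho/2$, the exit of tube $j-1$ lies in the core of the entrance of tube $j$.

Let the center $c_j(t)$ and radius $r_j(t)$ interpolate linearly from entrance to exit, with weight $\sigma_j(t)=\sigma(t-2j-1)$ on the exit. Define

$$\beta_j(t,y)=\psi\Big(\frac{y-c_j(t)}{r_j(t)}\Big),\qquad\chi_j(t)=\sigma(t-2j)-\sigma(t-2j-2),$$

$$T_j=\{(t,y):2j<t<2j+3,\ \|y-c_j(t)\|<r_j(t)\}.$$

The product $\chi_j\beta_j$ is positive on $T_j$ and vanishes with all its derivatives elsewhere. A point lies in at most two tubes. For $j\ge1$, the tube $T_j$ lies in $\{\|y\|<1\}$.

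For $S\subset\{1,\dots,N\}$, set

$$G_S(t,y)=\sigma(t)-\sum_{j\in\{0\}\cup S}\chi_j(t)\beta_j(t,y).$$

Then $0\le G_S\le1$. Moreover, $G_S=0$ for $t\le0$, and $G_S=1$ for $t\ge2N+3$.

**Steps.** Given a sequence with $s_1\ge P$ and $s_{k+1}\ge s_k+P$, define the locally finite sum

$$E_S(t,y)=2s_1-t+w(y)+\sum_{k\ge1}2(s_{k+1}-s_k)\,G_S(t-s_k,y).$$

For $t\le s_1$ it equals $2s_1-t+w(y)$. For $s_k\le t\le s_{k+1}$,

$$E_S(t,y)=2s_k-t+w(y)+2(s_{k+1}-s_k)\,G_S(t-s_k,y). \tag{5}$$

Considering $t\le s_k+P$ and $t\ge s_k+P$ separately in (5), we obtain

$$E_S(t,y)\ge|t|-2P+w(y)\quad\text{on }\mathbb R^n. \tag{6}$$

Thus every $E_S$ is coercive. We write $G$ and $E$ when $S=\{1,\dots,N\}$, and we put $\mathbf T_j=\bigcup_k(T_j+s_ke)$.

**The drain.** The function

$$h(t)=\sum_{j=1}^{N-1}\sigma_j(t)(z_j-z_{j-1})-\sigma(t-2N-3)\,z_N$$

vanishes outside $(0,P)$. For $0\le j<N$ and $2j\le t\le2j+3$, we have

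$$\|\eta+h(t)-c_j(t)\|+\rho^3\le r_j(t)/2. \tag{7}$$

Indeed, $\|\eta\|+\rho^3\le\rho^2/2$, so (7) holds at the entrance and at the exit. It holds in between because $h$, $c_j$ and $r_j$ are interpolated with the same weight. For $2N\le t\le2N+3$, we have $\eta+h(t)=c_N(t)$.

Define

$$b(t)=\eta+\sum_k h(t-s_k),\qquad D=\{(t,y):\|y-b(t)\|<\rho^3\},$$

$$\gamma(t,y)=\psi\Big(\frac{y-b(t)}{\rho^3}\Big),\qquad I(t,y)=\sqrt{1+t^2}+\|y-b(t)\|^2-2P-3,$$

and finally

$$F=(1-\gamma)E+\gamma I. \tag{8}$$

Outside $D$, the functions $F$ and $E$ agree together with all their derivatives.

**Lemma 3.1** For every choice of $\rho$, $\alpha$ and $(s_k)$ as above, $F$ is smooth and coercive and satisfies assertion 1) of Theorem 3.1. There is an absolute constant $c_0>0$ such that $\theta\ge c_0$ outside $D$.

**Proof:** Smoothness is clear, and coercivity follows from (6) and (8).

Let $x=(t,y)\notin D$. We exhibit a unit descent direction for $E$ that is admissible in (2). By (4), the direction $e$ is always admissible. If $t$ lies in no interval $[s_k,s_k+2N+3]$, then $\partial_tE=-1$. Otherwise put $\tau=t-s_k$. There are four cases.

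(i) $0\le\tau\le1$. Here $G=\sigma(\tau)(1-\psi(y/4))$. If $\|y\|\le2$, then $\partial_tE=-1$. If $\|y\|>2$, the derivative of $E$ along $(0,-y/\|y\|)$ is at most $-1$. This direction is admissible because $(t,0)\in\Omega$ and $\Omega$ is convex.

(ii) $2j\le\tau\le2j+1$, with $1\le j\le N$. Here $\beta_{j-1}$ and $\beta_j$ do not depend on $\tau$. We have $\beta_{j-1}\le\beta_j$ by the nesting of exits in entrances. Hence
$$\partial_\tau G=\sigma'(\tau-2j)(\beta_{j-1}-\beta_j)\le0,$$
and $\partial_tE\le-1$.

(iii) $2j+1\le\tau\le2j+2$, with $0\le j\le N$. Here $G=1-\beta_j$. If $(\tau,y)\notin T_j$, then $\partial_tE=-1$. Otherwise take
$$v=\big(1,\ c_j'+r_j'\,(y-c_j)/r_j\big).$$
The derivative of $\beta_j$ along $v$ is zero. The derivative of $w$ along $v$ is zero if $j\ge1$. It is nonpositive if $j=0$, because tube $0$ is centered on $y=0$ and shrinks. Thus $\nabla E^Tv\le-1$. Also $\|v\|\le1+5\max\sigma'$, and $v/\|v\|$ is admissible by (4).

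(iv) $2N+2\le\tau\le2N+3$. Here $G=1-\chi_N\beta_N$, and $\beta_N(\tau,y)=\gamma(t,y)$. This function vanishes with all its derivatives outside $D$, so $\partial_tE=-1$.

This proves the residual bound, with $c_0=(1+5\max\sigma')^{-1}$.

Now consider $D$, where $w=0$. Fix $t$ and a ray in $\mathbb R^{n-1}$ from $b(t)$, parametrized by the distance $r<\rho^3$. By (7), the terms of $E$ with $j<N$ are constant on this segment. The term with $j=N$ is concentric with the drain. So $E$ is nondecreasing in $r$. By (6), $I<E$ on $D$. Therefore

$$\partial_rF=(1-\gamma)\,\partial_rE+2\gamma r+(I-E)\,\partial_r\gamma\ \ge\ 2\gamma r>0\qquad(0<r<\rho^3). \tag{9}$$

On the axis $y=b(t)$, we have $\nabla F=(t/\sqrt{1+t^2},\,0)$. The only critical point of $F$ is thus $x^*=(0,\eta)$. Its Hessian is $\operatorname{diag}(1,2,\dots,2)$, and by coercivity it is the global minimizer.

Points of $D$ with $t\ge0$ are interior to $\Omega$, so $x^*$ is the only KKT point among them. At points of $D$ with $t<0$,
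$$\partial_tF=-(1-\gamma)+\gamma t/\sqrt{1+t^2}<0,$$
so these are not KKT points. $\square$

The next lemma is the only place where (B) is used.

**Lemma 3.2** Given the scheme and $\delta>0$, one can choose $\rho$, $\alpha$ and $(s_k)$ so that the following holds for all $a$ outside a set of $\nu$-measure at most $\delta$.

$(*)$ Let $S\subset\{1,\dots,N-1\}$ and $X\in Z(E_S,a)$. Then no $x_i$ lies in $\overline D$. If some $x_i$ lies in $\overline{\mathbf T_j}$ with $2\le j\le N$, then $j-1\in S$ or $j\in S$.

If $n\ge q+3$, one can take $s_k=kP$.

**Proof:** Let $\alpha_2,\dots,\alpha_{N+1}$ be uniform in the ball of radius $1/4$, independent of each other and of $a$.

*Step 1: hidden indices.* For $S\subset\{1,\dots,N-1\}$, call $j\in\{2,\dots,N+1\}$ *hidden from $S$* if neither $j-1$ nor $j$ belongs to $S$. The index $N+1$ is always hidden. If $j$ is hidden from $S$, then $G_S$ does not depend on $\alpha_j$.

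Put $\Lambda_j=1-(1-\rho)\sigma_j$, and define

$$\Phi_j(\tau,y)=\frac{y-\sigma_j(\tau)\alpha_{j+1}}{\Lambda_j(\tau)}\quad(2\le j<N),$$

$$\Phi_N(\tau,y)=y,\qquad\Phi_{N+1}(\tau,y)=\frac{y-h(\tau)}{\rho^2}.$$

The map $\Phi_j$ does not depend on $\alpha_j$. For $2\le j<N$, we have $c_j=\sigma_j\alpha_{j+1}+\Lambda_j\alpha_j$ and $r_j=\rho\Lambda_j$. Also $\|c_N-\alpha_N\|\le\rho$. Hence

$$\|\Phi_j(\tau,y)-\alpha_j\|\le2\rho \tag{10}$$

holds on $\overline{T_j}$ for $2\le j\le N$. For $j=N+1$, it holds whenever $\|y-\eta-h(\tau)\|\le\rho^3$.

*Step 2: a tame family.* To a pair $s'\le s''$ associate the function

$$2s'-t+w(y)+2(s''-s')\,G_S(t-s',y).$$

Associate to it also a slab: $s'\le t\le s''$ if $s'<s''$, and $t\le s'$ if $s'=s''$.

For $\mathbf s=(s_1',s_1'',\dots,s_q',s_q'')$, define $Y_S(\mathbf s)$ like the zero set in Definition 3.1, with two changes. The point $x_i$ must lie in the slab of $(s_i',s_i'')$, and the derivatives at $x_i$ are those of the associated function. Replace $Y_S(\mathbf s)$ by the empty set if its dimension exceeds one, or if some $s_i'>s_i''$. These sets form a tame family in $(a,\alpha,\rho,\mathbf s)$.

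Let $B(\mathbf s)$ be the set of $(a,\alpha)$ for which (10) holds at $x_i-s_i'e$ for some $S$, some $j$ hidden from $S$, some $X\in Y_S(\mathbf s)$ and some $i$.

Fix $S$, $i$ and a hidden $j$, and condition on all random variables except $\alpha_j$. The set

$$\{\Phi_j(x_i-s_i'e):X\in Y_S(\mathbf s)\}\subset\mathbb R^{n-1} \tag{11}$$

is then fixed, and its dimension is at most $1<n-1$. Apply Lemma 2.2, and sum over the finitely many triples $(S,i,j)$. This gives

$$\Pr B(\mathbf s)\le C\rho ,$$

where $C$ depends on neither $\rho$ nor $\mathbf s$.

*Step 3: choice of the parameters.* Take $\rho$ small, and apply Lemma 2.3 with $M=2q$. We obtain a sequence $(s_k)$ for which the union of all $B(\mathbf s)$ with entries in the sequence has probability at most $\delta$. We need only those $\mathbf s$ whose pairs have the form $(s_k,s_{k+1})$ or $(s_1,s_1)$. Call them *relevant*.

If $n\ge q+3$, take $s_k=kP$ instead. Let each pair in $\mathbf s$ range over $\{(s,s+P):s\in\mathbb R\}\cup\{(P,P)\}$. The union of the corresponding sets (11) belongs to a tame family, does not depend on $\alpha_j$, and has dimension at most $q+1<n-1$. By Lemma 2.2, the union of the relevant events has probability at most $C'\rho$. This is at most $\delta$ for small $\rho$.

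In both cases, Fubini's theorem gives an $\alpha$ such that, outside a set of $a$ of measure at most $\delta$, no relevant event occurs. Discard also the null set of $a$ for which one of the finitely many sets $Z(E_S,a)$ has Hausdorff dimension greater than one. For the remaining $a$, formula (5) shows that $Z(E_S,a)$ is the union of the relevant sets $Y_S(\mathbf s)$. Now $(*)$ follows from (10). $\square$

Lemma 3.2 concerns functions from which some tubes have been omitted. We next transfer it to $F$.

**Lemma 3.3** If $a$ satisfies $(*)$, then no $X\in\Gamma(F,a)$ has a component $x_i$ in $D$.

**Proof:** For $X\in(\mathbb R^n)^q$, let

$$S(X)=\{j\in\{1,\dots,N\}:x_i\in\mathbf T_j\text{ for some }i\}.$$

Then $|S(X)|\le2q$. Call $X$ *clean* if no $x_i$ lies in $D\cup\mathbf T_N$. The clean points form a closed set.

Let $X\in Z(F,a)$ be clean, and put $S=S(X)$. The functions $F$ and $E_S$ have the same derivatives of all orders at each $x_i$. Hence $X\in Z(E_S,a)$, and $(*)$ applies. Since the tubes are open, every $X'$ sufficiently close to $X$ has these properties:

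- no component of $X'$ lies in $D$;
- $S(X)\subset S(X')$;
- each $j\in S(X')\setminus S(X)$ satisfies $j=1$ or $j-1\in S(X)$.

The extra elements can be inserted or deleted one at a time by moves, without exceeding $2q$ elements. Therefore

$$S(X)\text{ is }2q\text{-reachable}\iff S(X')\text{ is }2q\text{-reachable}. \tag{12}$$

Let $\mathcal G$ be the set of $X\in Z(F,a)$ that have no component in $D$ and for which $S(X)$ is $2q$-reachable. Since $N=2^{2q}$, Lemma 2.4 shows that every point of $\mathcal G$ is clean. By the first property above and (12), $\mathcal G$ is open in $Z(F,a)$. A limit of points of $\mathcal G$ is also clean, so (12) shows that $\mathcal G$ is closed in $Z(F,a)$.

Finally, $X^0(a)\in Z(E_\emptyset,a)$. By $(*)$, it has no component in $D$, and $S(X^0(a))\subset\{1\}$. Thus $X^0(a)\in\mathcal G$. Connectedness gives $\Gamma(F,a)\subset\mathcal G$. $\square$

**Proof of Theorem 3.1:** Choose the parameters by Lemma 3.2, and define $F$ by (8). Assertion 1) is part of Lemma 3.1. By Lemma 3.3, for all $a$ outside a set of measure at most $\delta$, every evaluation point on the path lies outside $D$. There $\theta\ge c_0$ by Lemma 3.1. $\square$

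**Remark 3.1** The objectives need not coincide. Assertion 2) uses only the derivatives of $f$ outside $D$. It survives any smooth changes to the individual objectives that are supported in $D$, including changes that give them different minimizers.

**Remark 3.2** Apply Theorem 3.1 to (3), with tame $g$ and an absolutely continuous distribution of $(x^0,u^0)$. By Lemma 2.1, the $x$-branch is unbounded with probability at least $1-\delta$. So the escape to infinity considered in [8] is compatible with coercivity and with uniqueness of the KKT point.

In higher dimensions, the obstruction persists for a class of functions on which gradient descent with a constant step converges linearly from every starting point [20].

**Theorem 3.2** Let $\Omega=\mathbb R^n$, and let the scheme have $q$ evaluation points, with $n\ge q+3$. Then the function in Theorem 3.1 can be chosen to have a globally Lipschitz gradient and to satisfy, for some $\kappa>0$, the Polyak–Łojasiewicz inequality

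$$\|\nabla F(x)\|^2\ge\kappa\,\big(F(x)-\min F\big)\qquad(x\in\mathbb R^n). \tag{13}$$

**Proof:** We use equally spaced steps and open the cylinder into a cone. Put

$$\Psi(t,y)=(\sinh t,\ y\cosh t),\qquad L(t)=\log\cosh t,$$

$$W(r)=\tfrac12\sigma(r-4)\log(1+r^2)+K\sigma\big((r-4)/3\big).$$

Choose $K>0$, depending only on $q$, so that $W'\ge1+(2P+7)\max\sigma'$ on $[5,6]$. For a smooth function $A$, define $A^\sharp$ and $\widehat A$ by

$$A^\sharp=L(t)+W(\|y\|)+\sigma(6-\|y\|)\,\big(A-L(t)\big),\qquad\widehat A\circ\Psi=\exp(2A^\sharp).$$

The map $\Psi$ is a tame diffeomorphism of $\mathbb R^n$. The operation $A\mapsto\widehat A$ preserves coercivity, and $j^\ell\widehat A(\Psi(x))$ is a tame function of $x$ and $j^\ell A(x)$. Applying both maps componentwise, we see that $Z'(f,a)=\Psi^{-1}Z(\widehat f,a)$ defines a tame scheme with $q$ evaluation points. Construct $F$ for this scheme, with $s_k=kP$. We claim that $\widehat F$ is the required function.

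For $\|y\|\le4$, the functions $F^\sharp$ and $F$ agree with all their derivatives. For $\|y\|\ge4$, formula (5) gives $F=\varphi(t)+\|y\|$ with $|\varphi(t)-|t||\le2P$. Hence $|F-L|\le2P+7$ for $5\le\|y\|\le6$. By the choice of $K$, the derivative of $F^\sharp$ along $(0,y/\|y\|)$ has a positive lower bound on $4\le\|y\|\le7$.

For $\|y\|\ge7$ and $\xi=\Psi(t,y)$, we have $\|\xi\|\ge7$ and

$$\widehat F(\xi)=\exp(2K)\,(1+\|\xi\|^2). \tag{14}$$

So $\Psi(x^*)$ is the only critical point of $\widehat F$, and it is a nondegenerate minimizer.

Now consider the cylinder $\|y\|\le7$. Since the steps are equally spaced, $F^\sharp-L$ and each of its derivatives are bounded there. Moreover, $\|\nabla F^\sharp\|$ has a positive lower bound on the cylinder outside any neighborhood of $x^*$. Outside $D$ this has already been shown. In $D\cap\{|t|\ge1\}$, it holds within a fixed distance of the boundary of $D$ and of its axis, because the Hessian is bounded. On the rest of that set it follows from (9). For $|t|\le1$ it follows from compactness.

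Differentiation in $\xi$ is given by the operators

$$(\cosh t)^{-1}\big(\partial_t-\tanh t\ y^T\nabla_y\big),\qquad(\cosh t)^{-1}\nabla_y .$$

Apply them to $\widehat F\circ\Psi=\cosh^2t\,\exp(2(F^\sharp-L))$. On the image of the cylinder we obtain, with positive constants $C_1$ and $C_2$,

$$\widehat F\le C_1\cosh^2t,\qquad\|\nabla^2\widehat F\|\le C_1,\qquad\|\nabla\widehat F\|\ge C_2\cosh t\,\|\nabla F^\sharp\| .$$

Together with (14), these estimates show that $\nabla\widehat F$ is Lipschitz and that (13) holds outside any neighborhood of the minimizer. Near the minimizer, (13) follows from nondegeneracy. The estimates also bound $\|\nabla\widehat F\|$ away from zero outside $\Psi(D)$. By Lemmas 3.2 and 3.3, with probability at least $1-\delta$, all evaluation points of $\Gamma(\widehat F,a)$ lie outside $\Psi(D)$. $\square$

Finally, we show that conditions (A) and (B) are exact.

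**Theorem 3.3** Suppose that $g$ is tame. There is a tame scheme that succeeds, for every smooth coercive $f$, at $\nu$-almost every $a$ if and only if $\Omega$ is bounded or $n\le2$.

**Proof:** Necessity is Theorem 3.1. If $\Omega$ is bounded, use (3), Example 3.1 and Lemma 2.1. If $n=1$, take the zero set to be $\Omega$ itself.

Let $n=2$. Put $F=f_1$ and $V(x)=x-\Pi(x-\nabla F(x))$, where $\Pi$ is the projection onto $\Omega$. Zeros of $V$ are KKT points, and $\nabla F^TV\ge\|V\|^2$ on $\Omega$.

Choose $x^0$ with a density on $\Omega^0$ and, independently, a uniform unit vector $v$. The scheme has evaluation points $(x,x^0)$ and starts at $x=x^0$. The other points of its zero set are given by

$$x\in\Omega,\qquad V(x)\ne0,\qquad\text{and}\qquad\big[\,x\in\partial\Omega\ \text{ or }\ F(x)=F(x^0)\ \text{ or }\ V(x)\in\mathbb R_+v\,\big].$$

This condition is tame. The first two alternatives define sets of dimension at most one, since $V\neq0$ implies $\nabla F\ne0$ on $\Omega$. So does the third for almost all $v$, by the coarea formula for the locally Lipschitz map $V/\|V\|$.

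We may assume that $V(x^0)\ne0$. The tame set $\partial\Omega$ is a finite union of points and $C^1$ arcs. By Sard's theorem, for almost all such $x^0$, the number $F(x^0)$ is a regular value of $F$ and of its restrictions to these arcs, and is not attained at these points. Then $\{x\in\Omega:F(x)\le F(x^0)\}$ is a compact topological surface with boundary. Let $Q$ be its component containing $x^0$. Let $J$ be the boundary circle of $Q$ through $x^0$, and let $\Delta$ be the closed disc bounded by $J$. By convexity, $\Delta\subset\Omega$. Put

$$A=J\cup\{x\in\Delta:V(x)\in\mathbb R_+v\}.$$

We claim that the component of the compact set $A$ containing $J$ contains a zero of $V$. We may assume that $V\ne0$ on $J$. Then $V$ has winding number one along $J$, as two cases show.

1) If $Q$ lies outside $J$, then $Q\cup\Delta\subset\Omega$ is a neighborhood of $J$. So $J$ is a regular level curve of $F$. The normal field $\nabla F$ has winding number one, and $\nabla F^TV>0$ on $J$.

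2) If $Q\subset\Delta$, then for small $\varepsilon>0$ the map $x\mapsto x-\varepsilon V(x)$ sends $J$ into $Q$, because $-V$ is a feasible descent direction. This map has no fixed point. It can be deformed, through maps into the interior of $\Delta$, to a constant. Hence the winding number is one.

If the claim were false, $A$ would split into disjoint compact sets $A_0\supset J$ and $A_1$, with all zeros of $V$ in $\Delta$ lying in $A_1$. Choose a continuous $\phi:\Delta\to[0,1]$ equal to $0$ on $A_0$ and to $1$ on $A_1$. Let $M>\max_\Delta\|V\|$. A zero of $V-M\phi v$ would belong to $A$, but it can lie in neither $A_0$ nor $A_1$. So this field has no zero in $\Delta$ and equals $V$ on $J$. This contradicts the winding number and proves the claim.

The boundary bumping theorem [21] states that every component of a nonempty proper open subset of a continuum has a limit point outside that subset. Apply it to the component of $A$ just found, with the zeros of $V$ removed. We obtain a connected subset of the zero set of the scheme that contains the start and has a KKT point in its closure. Thus the scheme succeeds. $\square$

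**Remark 3.3** The planar scheme has branch points, and we do not claim that it can be replaced by an unbranched regular homotopy. Some restriction such as tameness is necessary in Theorem 3.1: without one, a fixed curve that is dense in $\Omega$ would succeed on every coercive problem.

## 4. Conclusion

For tame convex constraints with a Slater point in dimension at least three, a tame homotopy method can solve all smooth coercive multiobjective problems only when the feasible set is bounded. On unbounded sets, the conditions at infinity in convergence theorems cannot be replaced by coercivity, even together with uniqueness and nondegeneracy of the KKT point. On $\mathbb R^n$ with $n\ge q+3$, a Lipschitz gradient and the Polyak–Łojasiewicz inequality do not suffice either. A method for these classes must leave Definition 3.1, for example by restarting repeatedly or by using an unbounded number of evaluation points. We leave open whether Theorem 3.2 holds for $3\le n<q+3$.
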